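# A Short Proof that Multivalued Dependency Formulas are Exactly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivalued dependency formulas (MVDF) lie between Horn formulas, which are efficiently learnable with queries, and 2-quasi-Horn formulas, which are as hard to learn as CNF. Hermo and Ozaki proved that MVDF is polynomial time learnable from interpretations with membership and equivalence queries. We give a short, self-contained proof of their theorem. Our learner stores only its hypothesis, which is always an MVDF. After each counterexample it either creates one clause or moves some variables inside one clause, and two invariants suffice to analyse it. For a target with $n$ variables and $m$ clauses it asks $O(n^2m)$ equivalence queries, whereas the original analysis gives $O(n^4m^2)$.

## 1 Introduction

In Angluin's model of exact learning [1], an unknown formula has to be identified through membership and equivalence queries. Angluin, Frazier and Pitt [2] showed how to do this in polynomial time for Horn formulas. They also observed that allowing two unnegated literals per clause makes the task as hard as learning CNF. Between these two classes lies MVDF, the propositional counterpart of the multivalued dependencies of database theory [9]. Hermo and Ozaki [5, Theorem 8] proved that it is polynomial time learnable from interpretations, with hypotheses that are themselves in MVDF.

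We prove the same theorem with a simpler algorithm. The starting point is that a clause $X\to Y\vee Z$ becomes the Horn rule $X\to Z$ once a variable $v\in Y$ is set to false. This suggests running one Horn learner for each variable $v$. To keep the hypothesis inside MVDF, the learner for $v$ writes its rule $X\to Z$ as the full clause $X\to Y\vee Z$, with $v\in Y$. That clause can now be refuted by interpretations in which $v$ is true. We show that the usual Horn update, which shrinks $Z$, is safe for these counterexamples too. As a result, the learners for different variables need no coordination.

**Previous results.** The algorithm of [5] keeps sequences of positive and negative examples, from which it rebuilds its hypothesis. It refines counterexamples recursively, generates further positive examples, and deletes negative ones. It has three subroutines, and its analysis takes fourteen lemmas. (A journal version appeared as [6]; our comparisons refer to [5].) Our algorithm has no subroutines, stored examples or deletions, and its analysis takes three short lemmas.

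Several ingredients come from earlier work. The rule of updating the first suitable element of a list is from [2], and Lemma 4 adapts the invariant used there (see also the exposition in [3]). The closure property in Lemma 1(b) appears in [4], where MVDF is learned from 2-quasi-Horn clauses. Positive examples are used to enlarge one side of a clause in [5], following Lavín Puente [7]. Handling multivalued dependencies one variable at a time is also familiar from Sagiv's inference algorithm [8]. What is new here is to combine one list per variable with a single clause per list entry, updated in place. Our proof of the main theorem invokes no earlier result, not even the learnability of Horn formulas.

## 2 Preliminaries

**Exact Learning.** The learner knows an ordered set $V$ of $n$ variables and has to identify a target MVDF $\mathcal T$ over $V$. A *membership query* asks whether a given interpretation satisfies $\mathcal T$. An *equivalence query* submits an MVDF $\mathcal H$ over $V$. The answer is 'yes' if $\mathcal H\equiv\mathcal T$. Otherwise it is an arbitrary *counterexample*, an interpretation satisfying exactly one of the two formulas. The counterexample is *positive* if it satisfies $\mathcal T$, and *negative* if not.

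A *polynomial time learner* is a deterministic algorithm that always halts with an MVDF equivalent to $\mathcal T$. At every moment, the time it has used must be polynomial in the size of $\mathcal T$ and of the largest counterexample received so far.

We write $m$ for the number of clauses of $\mathcal T$, which the learner does not know. We assume $m\ge1$, since one preliminary equivalence query disposes of the empty target.

**Multivalued Dependency Formulas.** An *mvd clause* is an expression $X\to Y\vee Z$, where $X,Y,Z$ partition $V$ into three possibly empty sets, read as conjunctions. An MVDF is a set of mvd clauses. We call a clause $c=(X\to Y\vee Z)$ *two-sided* if $Y$ and $Z$ are both non-empty, and we call $S(c)=Y\cup Z$ its *scope*.

*Throughout, we identify an interpretation with the set of its false variables.* Thus $A\subseteq V$ *violates* a two-sided clause $X\to Y\vee Z$ exactly when
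$$A\subseteq Y\cup Z,\qquad A\cap Y\neq\emptyset,\qquad A\cap Z\neq\emptyset .$$
For the other clauses we use the convention of [5]. If just one of $Y,Z$ is empty, the clause is violated exactly by the singletons $\{v\}\subseteq Y\cup Z$. If both are empty, the clause is written $V\to\mathbf F$ and is violated exactly by $\emptyset$.

So a set with at most one element violates no two-sided clause, and a larger set can violate only two-sided clauses. We write $A\models\mathcal T$, and say that $A$ *satisfies* $\mathcal T$, if $A$ violates no clause of $\mathcal T$.

**Lemma 1.** *Let $c$ be a two-sided clause and let $A,B\subseteq V$.*

*(a) If $A$ violates $c$ and $A\subseteq B\subseteq S(c)$, then $B$ violates $c$.*

*(b) If $A\cap B\ne\emptyset$ and $A\cup B$ violates $c$, then $A$ or $B$ violates $c$.*

*Proof.* Part (a) is immediate from the definition. For (b), let $c=(X\to Y\vee Z)$. Both $A$ and $B$ lie in $Y\cup Z$, and by symmetry we may assume that they share a variable of $Y$. One of them also meets $Z$, and that one violates $c$. ∎

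## 3 Learning MVDF from Interpretations

The hypothesis $\mathcal H$ consists of a fixed part $\mathcal H_0$, which deals with sets of at most one element, and a list $L_v$ of clauses for each $v\in V$. We call the clauses in these lists *listed*. A listed clause keeps its position when it is modified, and we regard it as the same clause afterwards. The following test, which costs at most one membership query, selects the clause to modify after a negative counterexample.

**Definition 2.** A set $A$ *enlarges* a clause $h$ if $A\not\subseteq S(h)$ and $A\cup S(h)\not\models\mathcal T$.

**Algorithm 1.** Learning MVDF from interpretations.

```
 1  H₀ := { V → F : ∅ ⊭ T } ∪ { V∖{v} → v : v ∈ V and {v} ⊭ T }
 2  L_v := the empty list, for each v ∈ V
 3  while the query H = H₀ ∪ ⋃_v L_v returns a counterexample A do
 4      if A violates a listed clause X → Y ∨ Z then
 5          in one such clause, move A ∩ Z from Z to Y
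 6      else let v be the least variable in A
 7          if A enlarges a clause X → Y ∨ Z of L_v then
 8              in the first such clause, move A ∩ X from X to Z
 9          else append  V∖A → v ∨ (A∖{v})  to L_v
10  return H
```

In Line 5 any fixed rule for choosing the clause will do. Inside a clause, variables move only from $X$ to $Z$ and from $Z$ to $Y$, so each clause is modified fewer than $2n$ times. Our task is therefore to bound the length of the lists.

Let $\mathcal T_2$ be the set of two-sided clauses of $\mathcal T$. The first invariant describes a single listed clause. It also shows that Line 6 is well defined.

**Lemma 3.** *At every equivalence query, each clause $X\to Y\vee Z$ of each list $L_v$ satisfies*
$$v\in Y,\qquad Y\models\mathcal T_2,\qquad Y\cup Z\not\models\mathcal T_2. \tag{$*$}$$
*In particular, it is two-sided. Moreover, every counterexample has at least two elements.*

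*Proof.* Initially the lists are empty. Suppose that $(*)$ holds when a counterexample $A$ is received. In each listed clause we have $\emptyset\ne Y\neq Y\cup Z$, so the clause is two-sided. On sets with at most one element, $\mathcal H$ therefore agrees with $\mathcal H_0$, and hence with $\mathcal T$. Thus $|A|\ge2$.

It follows that $A\models\mathcal H_0$, so the test in Line 4 succeeds exactly when $A$ is a positive counterexample. It also follows that $\mathcal T$ and $\mathcal T_2$ agree on $A$ and on all its supersets. We check that each of the three updates preserves $(*)$.

- Line 5 keeps the scope and replaces $Y$ by $Y\cup A$. The sets $Y$ and $A$ both satisfy $\mathcal T_2$, and they intersect because $A$ violates the clause. By Lemma 1(b), $Y\cup A\models\mathcal T_2$.
- Line 8 keeps $Y$. The new scope $A\cup Y\cup Z$ does not satisfy $\mathcal T_2$, by Definition 2.
- Line 9 creates a clause with $Y=\{v\}\models\mathcal T_2$ and with scope $A\not\models\mathcal T_2$. ∎

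The second invariant compares two clauses of the same list.

**Lemma 4.** *At every equivalence query, if $h$ precedes $h'$ in a list $L_v$ and $S(h')$ violates $c\in\mathcal T_2$, then $S(h)\not\subseteq S(c)$.*

*Proof.* Suppose not, and consider the first iteration after which the statement fails, say for $h$, $h'$ and $c$. Let $A$ be the counterexample of that iteration.

Scopes never shrink, and new clauses are placed last. So $h$ was already present before the iteration, with its scope inside $S(c)$. At that time the statement held, so either $h'$ did not exist or its scope did not violate $c$. The iteration therefore modified $h'$ in Line 8 or created it in Line 9, and it left $h$ unchanged. In either case,
$$v\in A,\qquad A\text{ satisfies }h,\qquad A\text{ does not enlarge }h.$$

After the iteration $S(h')=A\cup B$, where $B$ is the former scope of $h'$ (Line 8) or $B=\{v\}$ (Line 9). In both cases $v\in A\cap B$ and $B$ does not violate $c$. By Lemma 1(b), $A$ violates $c$.

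Write $h=(X\to Y\vee Z)$. Since $S(h)\subseteq S(c)$, Lemma 1(a) shows that $A\cup S(h)$ violates $c$. As $A$ does not enlarge $h$, we must have $A\subseteq Y\cup Z$. But $A$ satisfies $h$ and $v\in A\cap Y$, so $A\cap Z=\emptyset$. Hence $A\subseteq Y\subseteq S(c)$, and $Y$ violates $c$ by Lemma 1(a). This contradicts Lemma 3. ∎

**Theorem 5.** *MVDF is polynomial time exactly learnable from interpretations. Algorithm 1 asks at most $2n^2m+1$ equivalence queries and at most $2n^2m^2+n+1$ membership queries. Each of its hypotheses is an MVDF with at most $nm+n+1$ clauses.*

*Proof.* Every update keeps $X,Y,Z$ a partition of $V$, so every hypothesis is an MVDF.

By Lemma 3, the scope of each listed clause violates some clause of $\mathcal T_2$. A set violating $c$ lies inside $S(c)$, so by Lemma 4 no two scopes in the same list violate the same clause of $\mathcal T_2$. Each list therefore has at most $m$ clauses. As nothing is deleted, at most $nm$ listed clauses are ever created.

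Each iteration either creates a listed clause or moves at least one variable in such a clause. In a clause of $L_v$, the variable $v$ never moves and every other variable moves at most twice. So each clause accounts for at most $1+2(n-1)<2n$ iterations, and the loop ends after at most $2n^2m$ iterations. It ends only when $\mathcal H\equiv\mathcal T$.

Line 1 asks $n+1$ membership queries and produces at most $n+1$ clauses. An iteration asks at most $m$ membership queries and performs $O(nm)$ operations on subsets of $V$. The running time is thus polynomial in $n$ and $m$. Every clause of $\mathcal T$ mentions all $n$ variables, so it is polynomial in the size of $\mathcal T$. ∎

### 3.1 An Example Run

Let $V=\{1,\dots,5\}$, write sets as strings of digits, and take
$$\mathcal T=\{\,5\to123\vee4,\quad 245\to1\vee3,\quad 123\to4\vee5\,\}.$$
Here $\mathcal H_0=\emptyset$. The table shows one possible run, after which $\mathcal H=\mathcal T$.

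| False variables $A$ | Type | Line | Updated list |
|---|---|---|---|
| $14$ | negative | 9 | $L_1=(235\to1\vee4)$ |
| $1234$ | negative | 8 | $L_1=(5\to1\vee234)$ |
| $12$ | positive | 5 | $L_1=(5\to12\vee34)$ |
| $23$ | positive | 5 | $L_1=(5\to123\vee4)$ |
| $13$ | negative | 9 | $L_1=(5\to123\vee4,\ \ 245\to1\vee3)$ |
| $45$ | negative | 9 | $L_4=(123\to4\vee5)$ |

The fourth step is the one that goes beyond Horn learning. The counterexample $23$ makes variable $1$ true, and yet it corrects a clause of $L_1$. The correction is safe because the positive examples $12$ and $23$ intersect, so their union $123$ is positive too.

## 4 Learning MVD from Data Relations

Hermo and Ozaki transfer their theorem to databases by a reduction [5, Section 4.1]. We recall their argument to show that our bound on equivalence queries transfers as well.

Regard $V$ as a set of attributes, each with at least two known values. A *relation* is a finite set of tuples over $V$. The *multivalued dependency* (mvd) $X\to Y\vee Z$ *holds* in a relation $r$ if, whenever $t,t'\in r$ agree on $X$, the tuple that agrees with $t$ on $X\cup Z$ and with $t'$ on $Y$ is also in $r$. Targets and hypotheses are now sets of mvds, while membership queries and counterexamples are relations. We use the following published result.

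**Lemma 6** (Sagiv, Delobel, Parker and Fagin [9]). *If a set $\Sigma$ of mvds holds in $r$ and an mvd $\sigma$ fails in $r$, then there is a two-tuple subrelation of $r$ in which $\Sigma$ holds and $\sigma$ fails.*

**Corollary 7.** *Sets of mvds are polynomial time exactly learnable from relations, with $O(n^2m)$ equivalence queries.*

*Proof.* An mvd with $Y$ or $Z$ empty holds in every relation, so we may assume that all mvds of the target are two-sided. We run Algorithm 1 on the target, read as an MVDF. Then $\mathcal H_0=\emptyset$, and by Lemma 3 all hypothesis clauses are two-sided.

Suppose that $t$ and $t'$ differ exactly on $A$. A two-sided mvd $X\to Y\vee Z$ fails in $\{t,t'\}$ precisely when the tuples agree on $X$, differ somewhere on $Y$, and differ somewhere on $Z$. This says that $A$ violates the corresponding clause. So a membership query for $A$ is answered by querying such a relation $\{t,t'\}$.

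By Lemma 6, every counterexample $r$ contains a two-tuple counterexample. We find one with at most $|r|^2$ membership queries, and give Algorithm 1 the set on which its two tuples differ. The claim now follows from Theorem 5. ∎

## 5 Discussion

The list technique for Horn formulas extends to MVDF with little change, once two negative examples are merged only if they share a designated false variable. The shared variable makes Lemma 1(b) applicable, and this lemma takes the place of the closure of Horn models under intersection.

The same lemma shows where the argument stops. Over three variables, the 2-quasi-Horn clause $1\vee2$ is satisfied when the false variables are $13$ or $23$, but not when they are $123$. So Lemma 1(b) fails for general 2-quasi-Horn formulas. We have not addressed the question, raised in [5], of learning MVDF when the examples are entailed mvd clauses.
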